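# Fréchet-SAM: The Backpropagation Complexity of Class-Wise Sharpness in Long-Tailed Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-tailed variants of Sharpness-Aware Minimization (SAM) try to flatten the loss landscape of every class. CC-SAM pays for one perturbation per class, while Focal-SAM shares one perturbation among weighted classes. We determine what class-wise control must cost. Let $\Phi_p$ be the $\ell_p$ norm of the worst-case sharpness values of $C$ classes. For positive semidefinite quadratic sharpness in $k\ge\mathrm{poly}(C)$ parameters, approximating $\Phi_p$ within a constant factor takes $\Theta(\log k\cdot\sum_{n\le C}n^{-2/p})$ forward and backward passes. The same holds for minimizing $\Phi_p$ on regular convex landscapes. Thus the sum of $C$ separate worst cases costs only a constant factor more than one, whereas controlling the sharpest class costs as much as $C$ separate power iterations. For arbitrary nonnegative losses and any common radius, $\Theta(\log C)$ exactly solved shared perturbations are necessary and sufficient to approximate the CC-SAM objective. We also determine the cost of every symmetric norm up to logarithmic factors. All lower bounds hold for adaptive randomized algorithms.

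## 1. Introduction

Classifiers trained on long-tailed data generalize poorly on rare classes, and the loss landscape of those classes is one suspected cause (Rangwani et al., 2022). SAM (Foret et al., 2021) flattens the total loss with a single weight perturbation. ImbSAM (Zhou et al., 2023a) restricts that perturbation to the tail. CC-SAM (Zhou et al., 2023b) gives each of the $C$ classes its own perturbation, and so performs at least $C$ backpropagations per update.

Li et al. (2025) measured a slowdown of about $15\times$ for CC-SAM on iNaturalist, and asked whether fine-grained control can be made efficient. Their Focal-SAM maximizes a weighted sum of class-wise sharpness terms over one shared perturbation. It works well in experiments, but it comes with no guarantee on the worst case of an individual class. To our knowledge, there is also no lower bound showing that the cost must grow with $C$. This leaves a basic question open: *How many backpropagations does control of class-wise sharpness require?*

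The answer depends on how the classes are aggregated. Tab. 1 gives it for every $\ell_p$ norm.

**Table 1.** Optimal cost of a constant-factor approximation, for fixed $p$ and $C\ge2$. Every entry is both an upper and a lower bound.

| Aggregate | Passes (quadratic sharpness) | Shared perturbations (any nonnegative losses) |
|---|---|---|
| $p=1$ (CC-SAM) | $\log k$ | $\log C$ |
| $1<p<2$ | $\log k$ | $C^{1-1/p}$ |
| $p=2$ | $\log C\cdot\log k$ | $\sqrt C$ |
| $2<p<\infty$ | $C^{1-2/p}\log k$ | $C^{1-1/p}$ |
| $p=\infty$ (sharpest class) | $C\log k$ | $C$ |

Our contributions are the following:

- We show that any fixed class weights can select a minimum at which *every* class is $\Omega(C)$ times sharper than necessary. Sampling one class per backpropagation also fails.
- We give Fréchet-SAM, which combines heavy-tailed random class weights with a random-phase power iteration. It attains every entry of Tab. 1 and has a nonconvex convergence guarantee.
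- We prove matching lower bounds. They rest on a direct-sum principle: a backpropagation has one unit of leverage to divide among the classes, and a hidden sharp direction of strength $\theta$ stays invisible until its class has received leverage $\Omega(\theta^{-2}\log k)$.

## 2. Related Work

### 2.1. Sharpness in Long-Tailed Learning

Besides the methods above, Chen et al. (2026) cluster the classes and use one perturbation per cluster. These works compare the costs of particular algorithms. We take the notion of class-wise sharpness and the backpropagation count from Li et al. (2025), and optimize over all algorithms.

### 2.2. Norm Estimation and Query Complexity

The exponent $1-2/p$ is familiar from frequency moments in data streams (Bar-Yossef et al., 2004; Indyk & Woodruff, 2005). We borrow three tools from that literature: random rescaling (Andoni et al., 2011; Andoni, 2017), hashing with random signs (Charikar et al., 2002), and the level-set treatment of symmetric norms (Błasiok et al., 2017). Streaming results do not transfer directly. Each of our coordinates is the value of a hidden maximization problem, and each query returns many exact real numbers.

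The closest lower bound is due to Simchowitz et al. (2017). They show that detecting a spike in one Wigner matrix takes $\Omega(\log k)$ matrix-vector products, which is our case $C=1$. Meyer et al. (2025) adapt their method to Kronecker-structured queries. We use the same spiked model, a truncated second moment, and an information recursion of the kind introduced by Price & Woodruff (2013). The new step is to charge information to a fractional budget for each class, since one query may touch all classes.

Our use of complex phases follows Herman's (1983) subharmonicity argument for Lyapunov exponents. Our outer loop is analyzed with the Moreau envelope method of Davis & Drusvyatskiy (2019).

## 3. Motivation

### 3.1. Problem Setup

The parameters $w$ lie in a compact convex set $\mathcal W$ of diameter $D$. A perturbation $\epsilon$ lies in the unit ball of $\mathbb R^k$, with $k\ge2$. A *landscape* consists of continuous functions $\ell_i(w,\epsilon)\ge0$ for $i\in[C]$. Define

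$$s_i(w)\triangleq\max_{\|\epsilon\|\le1}\ell_i(w,\epsilon),\qquad \Phi_p(w)\triangleq\|(s_1(w),\dots,s_C(w))\|_p,\qquad \zeta(r)\triangleq\sum_{n=1}^Cn^{-r}.$$

Let $L_S^i$ be the training loss of class $i$ and $\pi_i$ its frequency. We study two cases.

- **General landscapes.** For $\ell_i=L_S^i(w+\rho\epsilon)/\pi_i$, the function $\Phi_1$ is the CC-SAM objective with common radius $\rho$.
- **Quadratic landscapes.** Here $\ell_i=\epsilon^\top H_i(w)\epsilon$ with $H_i\succeq0$, so $s_i=\lambda_{\max}(H_i)$. Examples are the class Hessians at interpolating minima and the class Gauss–Newton matrices at any point. Class-dependent radii and weights are absorbed into $H_i$.

**Cost.** A *forward pass* at $(w,\epsilon)$ returns all $C$ values $\ell_i(w,\epsilon)$. A *backpropagation* takes weights $a\in\mathbb R^C$ and also returns $\nabla_{(w,\epsilon)}\sum_ia_i\ell_i$. Both are called *passes*. Other computation is free.

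On general landscapes even one inner maximization can be intractable, so we count *shared perturbations* instead. Such a query takes $w$ and weights $a\ge0$, and returns a maximizer of $\sum_ia_i\ell_i(w,\cdot)$. This solves the inner problem of Focal-SAM exactly, for weights of our choice. In this model, passes are free but are allowed only at returned perturbations.

**Tasks.** To *evaluate within $\alpha$* is to output a number in $[\Phi_p(w)/\alpha,\Phi_p(w)]$. To *minimize within $\alpha$* is to output $w$ with $\Phi_p(w)\le\alpha\min\Phi_p$. Both must succeed with probability at least $2/3$.

For minimization, we call a landscape *$G$-regular* if $s_i>0$, each $\ell_i$ is continuously differentiable in $w$, and

$$\|\nabla_w\ell_i(w,\epsilon)\|\le Gs_i(w),$$
$$\ell_i(w',\epsilon)\ge\ell_i(w,\epsilon)+\langle\nabla_w\ell_i(w,\epsilon),w'-w\rangle-G^2s_i(w)\|w'-w\|^2.\tag{1}$$

It is *convex* if each $\ell_i$ is convex in $w$. The CC-SAM landscape with cross-entropy is $G$-regular whenever each logit is $(G/2)$-Lipschitz with a $G^2$-Lipschitz gradient. Indeed, cross-entropy is convex in the logits, and its logit gradient has $\ell_1$ norm at most twice the loss.

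### 3.2. Limitations of Fixed Weights and Class Sampling

**Fixed weights.** A shared perturbation can prefer many sharp classes with orthogonal directions to many flat classes with a common direction.

**Proposition 3.1.** *Let $C\ge3$ and fix weights $a_i>0$. There is a convex, $1$-regular quadratic landscape with $D=\log C$ such that, at the minimizer of $\max_\epsilon\sum_ia_i\ell_i$, every class is $C/e^2$ times sharper than at one other point.*

*Proof.* For $w\in[-\log C,0]$ and $\epsilon=(\epsilon_0,\dots,\epsilon_C)$, take
$$\ell_i=\big(e^w\epsilon_i^2+C^{-1}e^{1-w/\log C}\epsilon_0^2\big)/a_i.$$
The shared objective equals $e^{1-w/\log C}$ and is minimized at $w=0$. But $s_i(0)=1/a_i$ and $s_i(-\log C)=e^2/(Ca_i)$. ∎

**Class sampling.** A single sharp class can dominate even $\Phi_1$. App. A.4 shows that an evaluator which backpropagates one class at a time needs $\Omega(C)$ backpropagations for every $p$, however it selects the classes.

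## 4. Methodology

### 4.1. Fréchet Sharpness

Draw independent $E_i\sim\mathrm{Exp}(1)$ and give class $i$ the Fréchet weight $\xi_i=E_i^{-1/p}$, with $\xi_i=1$ if $p=\infty$. Define
$$z(w)\triangleq\max_i\xi_is_i(w).$$
By max-stability, $z(w)$ has the law of $\Phi_p(w)E^{-1/p}$ with $E\sim\mathrm{Exp}(1)$. Hence
$$\mathbb E\log z(w)=\log\Phi_p(w)+\text{a constant independent of }w.\tag{2}$$
It therefore suffices to find one class, the *winner* attaining $z(w)$, together with its perturbation.

### 4.2. Optimizing the Fréchet-SAM Objective

The winner is unknown. We hash the classes into buckets and run one power iteration per bucket. At every step each class receives a fresh complex phase. The other classes then interfere only through the sum of their *squared* weighted sharpness values, while the winner's growth rate is preserved.

**Algorithm 1: Fréchet-SAM**

*Input:* $w_0$, $p$, accuracy $\eta\in(0,1)$, step size $\kappa$, number of updates $N$.

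Set $T=\lceil2\log(ek)/\eta\rceil$. Set $B=\lceil4\zeta(2/p)/\eta\rceil$ in the quadratic case and $B=\lceil4\zeta(1/p)/\eta\rceil$ in the general case. Repeat $N$ times, at the current $w$:

1. Draw $\xi_1,\dots,\xi_C$. Assign the classes independently and uniformly to $B$ buckets.
2. For each nonempty bucket $I$:
   - *Quadratic case.* Draw $v_0$ uniformly from the unit sphere of $\mathbb C^k$. For $t=0,\dots,T-1$, make forward passes at the normalized nonzero real and imaginary parts of $v_t$. Draw independent uniform phases $\omega_{t,i}$ on the unit circle. Let $v_{t+1}$ be the normalization of $\sum_{i\in I}\omega_{t,i}\xi_iH_i(w)v_t$, stopping if this vector is zero.
   - *General case.* Request the shared perturbation for the weights $\xi_i\mathbf 1\{i\in I\}$, and make a forward pass there.
3. Among all classes and recorded perturbations, select $(\hat\imath,\hat\epsilon)$ maximizing $\xi_i\ell_i(w,\epsilon)$. Call the maximum $\hat z$.
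4. Let $g=\nabla_w\log\ell_{\hat\imath}(w,\hat\epsilon)$. If $g$ is undefined or $\|g\|>2G$, set $g=0$.
5. Replace $w$ by the projection of $w-\kappa g$ onto $\mathcal W$.

*Output:* a uniformly random iterate among $w_0,\dots,w_{N-1}$.

Steps 1–3 form a *probe*. Each complex product takes four real backpropagations. A probe thus costs $O(BT)$ passes or at most $B$ shared perturbations.

### 4.3. Optimality of Fréchet-SAM

Formal statements and proofs are in App. A.

**Theorem 4.1 (Informal).** *Fix $\alpha>1$ and $\Lambda\ge4\alpha$, and let $k\ge\mathrm{poly}(C)$. On quadratic landscapes, evaluating $\Phi_p$ within $\alpha$ takes*
$$\Theta\Big(\log k\cdot\sum_{n=1}^Cn^{-2/p}\Big)$$
*passes, uniformly in $p\in[1,\infty]$. So does minimizing it within $\alpha$ on convex regular landscapes with $GD\le\Lambda$. Without convexity, the same order of cost yields an approximate stationary point.*

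**Theorem 4.2 (Informal).** *On general landscapes, the same tasks take $\Theta(\sum_{n\le C}n^{-1/p})$ shared perturbations.*

A norm $\Psi$ on $\mathbb R^C$ is *symmetric* if it is invariant under permutations and sign changes. Let $\varphi(m)$ be its value on a vector with $m$ ones and all other entries zero. Put
$$K(\Psi)\triangleq\max_{1\le m\le n\le C}\frac nm\Big(\frac{\varphi(m)}{\varphi(n)}\Big)^2.$$

**Theorem 4.3 (Informal).** *On quadratic landscapes, evaluating $\Psi(s)$ within $2$ takes $K(\Psi)\log k$ passes, up to factors polylogarithmic in $C$. For $2\le\alpha\le\sqrt C$, evaluating $\Phi_\infty$ within $\alpha$ takes $\Theta(C\alpha^{-2}\log k)$ passes.*

These results have three consequences:

- **The CC-SAM aggregate is cheap.** For fixed $p<2$, the pass count has the same order as for a single class. For arbitrary losses, a logarithmic number of Focal-SAM inner problems replaces the $C$ inner problems of CC-SAM.
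- **Uniform control is expensive.** With $O(\log k)$ passes, the largest class-wise sharpness can be determined only within a factor $\Theta(\sqrt C)$. The mean over the $m$ sharpest classes has $K(\Psi)=C/m$.
- **Cancellation between classes matters.** With nonnegative shared perturbations, polynomial growth in $C$ begins above $p=1$. Random phases move this threshold to $p=2$.

## 5. Conclusion

Fine-grained control and efficiency are compatible for $p\le2$, and conflict polynomially for $p>2$. Fréchet-SAM attains the optimal dependence on $C$ and $k$ throughout.

The results have limits. We count passes, and a pass restricted to one class may use less arithmetic than a full pass. The lower bounds concern worst-case sharpness, rather than its one-step linearization, and require polynomially large $k$. We do not claim optimal dependence on the accuracy or on $GD$, and we report no experiments.

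# Appendix

## A. Proof of Theorems

### A.1. Framework of the Proof

**Goal.** To bound the cost above and below by $\zeta(2/p)\log k$ passes, or by $\zeta(1/p)$ shared perturbations.

1. Bound the interference from the losing classes (Lem. A.1), and show that random phases recover the winner (Lem. A.2).
2. Turn a probe into a descent direction (Lem. A.3).
3. Show that a spike is invisible until its class receives enough leverage (Lem. A.4), and extend this to a hidden set of classes (Lem. A.5).
4. Sum the required leverage over all sizes of the hidden set (Lem. A.6).

Unspecified constants are absolute.

### A.2. Proof of Lem. A.1–A.3

Fix $w$ with $\Phi_p(w)>0$, since evaluation is trivial otherwise. Write $z_i=\xi_is_i$ and let $j$ be a winner.

**Lemma A.1.** *The variable $z$ has the law of $\Phi_pE^{-1/p}$. For $a\in\{1,2\}$,*
$$\mathbb E\sum_{i\ne j}(z_i/z)^a\le2\zeta(a/p).$$

*Proof.* The case $p=\infty$ is immediate. Otherwise discard classes with $s_i=0$. The variables $(\Phi_p/z_i)^p$ are independent exponentials whose rates $s_i^p/\Phi_p^p$ sum to one. Realize them as the first arrival times of the marks in a marked Poisson process with arrivals $\Gamma_1<\Gamma_2<\cdots$.

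The smallest is $\Gamma_1\sim\mathrm{Exp}(1)$, which proves the first claim. The $n$-th smallest is at least $\Gamma_n$, so the sum is at most $\sum_{n=2}^C(\Gamma_1/\Gamma_n)^{a/p}$. The ratio $\Gamma_1/\Gamma_n$ is $\mathrm{Beta}(1,n-1)$ and has second moment $2/(n(n+1))$. Since $a/p\le2$, Jensen's inequality bounds the expectation of each term by $2n^{-a/p}$. ∎

**Lemma A.2.** *Run the iteration of Step 2 for $T$ steps with real matrices $Z_i\succeq0$ in place of $\xi_iH_i$. Fix any $j\in I$ with $\lambda=\|Z_j\|>0$, and put $\nu^2=\sum_{i\in I\setminus\{j\}}\|Z_i\|^2$. The largest recorded value $\hat\lambda$ of $\epsilon^\top Z_j\epsilon$ satisfies*
$$\mathbb E[\hat\lambda/\lambda]\ge1-\frac{\log(ek)}T-\frac{\nu^2}{\lambda^2}.$$

*Proof.* Put $M_t=\sum_i\omega_{t,i}Z_i$, $x_0=v_0$ and $x_{t+1}=M_tx_t$. Let $u$ be a real unit top eigenvector of $Z_j$. Then
$$u^\top x_{t+1}=\omega_{t,j}\lambda\,u^\top x_t+(\text{terms not involving }\omega_{t,j}).\tag{3}$$
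Jensen's formula gives $\mathbb E_\omega\log|\omega a+b|=\log\max(|a|,|b|)\ge\log|a|$. Also $|u^\top v_0|^2\sim\mathrm{Beta}(1,k-1)$ has expected logarithm $-\sum_{n<k}1/n\ge-\log(ek)$. Therefore $x_T\ne0$ almost surely, and
$$\sum_{t<T}\mathbb E\log\|M_tv_t\|^2=\mathbb E\log\|x_T\|^2\ge T\log\lambda^2-\log(ek).\tag{4}$$

On the other hand, $v_t^*Z_jv_t$ is a convex combination of the Rayleigh quotients of the real and imaginary parts of $v_t$. It is thus at most $\hat\lambda$. Independence of the phases and $Z_j^2\preceq\lambda Z_j$ give
$$\mathbb E\|M_tv_t\|^2=\sum_i\mathbb E\|Z_iv_t\|^2\le\lambda\,\mathbb E\hat\lambda+\nu^2.$$
By (4) and concavity of the logarithm, $\lambda\mathbb E\hat\lambda+\nu^2\ge\lambda^2e^{-\log(ek)/T}$. Now use $e^{-x}\ge1-x$. ∎

**Lemma A.3.** *In both cases of Alg. 1, $\hat z\le z$ and $\mathbb E[\hat z/z]\ge1-\eta$. On a $G$-regular landscape, $F=\log\Phi_p$ satisfies, for all $w'\in\mathcal W$,*
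$$F(w')\ge F(w)+\langle\mathbb Eg,w'-w\rangle-24G^2\|w'-w\|^2-2\eta.\tag{5}$$

*Proof.* Clearly $\hat z\le z$. Each losing class joins the winner's bucket $I$ with probability $1/B$. In the quadratic case, Lem. A.1 and Lem. A.2 give
$$\mathbb E[1-\hat z/z]\le\log(ek)/T+2\zeta(2/p)/B\le\eta.$$
In the general case, the perturbation returned for $I$ has weighted total at least $z$. Hence $\hat z\ge z-\sum_{i\in I\setminus\{j\}}z_i$, and Lem. A.1 with $a=1$ applies.

For (5), put $\Delta=w'-w$, $h=G\|\Delta\|$ and $R=\hat z/z(w)$. Using the same weights $\xi$ at both points, we claim that
$$\log\frac{z(w')}{z(w)}\ge\langle g,\Delta\rangle-24h^2-2(1-R).\tag{6}$$
The gradient bound in (1) and Grönwall's inequality show that each $\log s_i$ is $G$-Lipschitz. So the left side is at least $-h\ge\langle g,\Delta\rangle-3h$. This proves (6) if $h\ge1/8$, and also if $h<1/8$ and $R<1/2$.

Suppose $h<1/8$ and $R\ge1/2$. The gradient in Step 4 has norm at most $G/R\le2G$, so it is not discarded. By (1), $z(w')\ge\hat z(1+x)$ with $x=\langle g,\Delta\rangle-2h^2$. Here $|x|\le9h/4<1/2$. The inequalities $\log(1+x)\ge x-x^2$ and $\log R\ge-2(1-R)$ give (6).

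Take expectations in (6) and apply (2). ∎

### A.3. Proof of Lem. A.4–A.6

Consider a finite tuple of symmetric $k\times k$ matrices $A_i$. A *forward query* $v$ returns all $v^\top A_iv$. A *backward query* $(a,v)$ also returns $\sum_ia_iA_iv$.

Let $\mathcal A$ be the span of the tuples $(a_iv)_i$ over all backward queries so far. For an orthonormal basis $x^{(1)},x^{(2)},\dots$ of $\mathcal A$, define the **leverage** of index $i$ by
$$b_i\triangleq\sum_l\|x_i^{(l)}\|^2.$$
It does not depend on the basis and never decreases. Moreover,
$$\sum_ib_i=\dim\mathcal A\le\text{the number of backward queries}.\tag{7}$$

Let $W_i$ be independent symmetric Gaussian matrices with $\langle W_i,Y\rangle\sim\mathcal N(0,2\|Y\|_F^2/k)$ for every symmetric $Y$. We use the standard bound $\Pr(\|W_i\|>3)\le2e^{-k/4}$ (Davidson & Szarek, 2001).

**Lemma A.4.** *Under $P_0$, let each $A_i$ be $W_i$ plus a known symmetric matrix. Under $P_1$, also add $\theta uu^\top$ to $A_j$, where $j$ is known and $u$ is uniform on the unit sphere. Suppose an algorithm makes at most $n\ge1$ queries and always keeps $b_j\le\beta$. For $M\ge1$, put*
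$$\Xi=\frac{ne^{2\theta^2\beta}}M+\frac{\theta^2(1+\beta)M^2}k+\frac{\theta^2\beta M}{\sqrt k}.$$
*Every event $\mathcal B$ determined by the run satisfies $P_1(\mathcal B)-P_0(\mathcal B)\le c\sqrt\Xi$.*

*Proof.* We may assume $\Xi\le1$, fix the random seed, and pad the run to $n$ queries. After subtracting the known matrices, the unknown tuple is $U=W+\mu$. Here $\mu=0$ under $P_0$. Under $P_1$, $\mu=\mu_u$ has $\theta uu^\top$ in position $j$ and zero elsewhere.

**Step 1: the likelihood ratio.** After $t$ queries, let $V_t$ be the span of the query vectors, $\Pi_t$ its projection, and $\mathcal A_t$ the current $\mathcal A$. Let $\mathcal E_t$ be spanned by two families of tuples of symmetric matrices:

- tuples $(Y_i)_i$ with $Y_i=\Pi_tY_i\Pi_t$ for all $i$;
- tuples $(x_iy^\top+yx_i^\top)_i$ with $x\in\mathcal A_t$ and $y\in\mathbb R^k$.

These spaces increase with $t$. Let $\mathsf P_t$ project onto $\mathcal E_t$. We reveal all of $\mathsf P_tU$, which determines the answers.

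Every $x_i$ lies in $V_t$, so the second family can be restricted to $y\perp V_t$. It is then orthogonal to the first, and $x\otimes y\mapsto(x_iy^\top+yx_i^\top)_i/\sqrt2$ is an isometry. Choose nested orthonormal bases of the $\mathcal A_t$ and put $Q_t=\sum_lx_j^{(l)}x_j^{(l)\top}$. We obtain
$$\langle\mathsf P_t\mu_u,\mathsf P_t\mu_{u'}\rangle=\theta^2\Big[(u^\top\Pi_tu')^2+2(u^\top Q_tu')\,u^\top(I-\Pi_t)u'\Big].\tag{8}$$
The trace $\beta_t=\operatorname{tr}Q_t$ is the current leverage of $j$. Each increment $Q_t-Q_{t-1}$ is positive semidefinite with range in $V_t$.

The space $\mathcal E_t$ is fixed by the first $t-1$ answers, and orthogonal components of an isotropic Gaussian are independent. By induction, given those answers, $(\mathsf P_t-\mathsf P_{t-1})U$ is Gaussian with mean $(\mathsf P_t-\mathsf P_{t-1})\mu$ and covariance $\frac2k(\mathsf P_t-\mathsf P_{t-1})$. For any fixed shift $\mu$, the likelihood ratio against $P_0$ is therefore
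$$\mathcal L_t(\mu)=\exp\Big(\frac k2\langle\mathsf P_t\mu,U\rangle-\frac k4\|\mathsf P_t\mu\|^2\Big).\tag{9}$$

**Step 2: the overlap grows only with leverage.** Under $P_0$, draw an independent uniform $u$ as well. Let $\mathcal F_t$ be generated by $u$ and the first $t$ revealed projections. Put $X_t=k\|\Pi_tu\|^2$ and $X_{n+1}=X_n$. For $x\in[0,\beta]$, define
$$\tau(x)=\max\{t\le n:\beta_t\le x,\ X_t\le M\},\qquad Y(x)=X_{\tau(x)+1},\qquad y(x)=\mathbb E_1Y(x).$$
The sequences $\beta_t$ and $X_t$ are nondecreasing and $\mathcal F_{t-1}$-measurable. So $\tau(x)$ is a stopping time and $Y(x)$ is $\mathcal F_{\tau(x)}$-measurable.

If $t\le\tau(x)$ and $x'\in[\beta_{t-1},\beta_t)$, then $Y(x')=X_t$. Hence
$$k\,u^\top Q_{\tau(x)}u\le\sum_{t\le\tau(x)}(\beta_t-\beta_{t-1})X_t\le\int_0^xY(x')\,dx'.$$
Under $P_1$, the process $\langle\mathsf P_t\mu_u,W\rangle$ is a martingale. By optional stopping, (8) and (9), the divergence of $P_1$ from $P_0$ on $\mathcal F_{\tau(x)}$ is
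$$\mathrm{KL}(x)=\frac k4\mathbb E_1\|\mathsf P_{\tau(x)}\mu_u\|^2\le\frac{\theta^2M^2}{4k}+\frac{\theta^2}2\int_0^xy.$$

Under $P_0$, the vector $u$ is independent of $V_n$, and $\dim V_n\le n$. Write $u=\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. Then $X_n=\mathbb E[\|\Pi_n\gamma\|^2\mid u,V_n]$, so Jensen's inequality gives $\mathbb E_0e^{Y(x)/4}\le\mathbb E_0e^{X_n/4}\le2^{n/2}$. The Donsker–Varadhan inequality now yields
$$y(x)\le4\,\mathrm{KL}(x)+2n\log2\le3n+2\theta^2\int_0^xy.$$
By Grönwall's inequality, $y(\beta)\le3ne^{2\theta^2\beta}$. Since $\beta_n\le\beta$, the event $X_n>M$ implies $Y(\beta)>M$. Therefore
$$e_1\triangleq P_1(X_n>M)\le3\Xi.$$

**Step 3: a truncated second moment.** Average over the spike to define
$$\widetilde{\mathcal L}=\mathbb E_u\big[\mathcal L_n(\mu_u)\mathbf 1\{X_n(u)\le M\}\big],$$
so that $\mathbb E_0\widetilde{\mathcal L}=1-e_1$. By (9),
$$\mathcal L_n(\mu_u)\mathcal L_n(\mu_{u'})=\mathcal L_n(\mu_u+\mu_{u'})\exp\Big(\frac k2\langle\mathsf P_n\mu_u,\mathsf P_n\mu_{u'}\rangle\Big).$$
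If $X_n(u),X_n(u')\le M$, then $|u^\top\Pi_nu'|\le M/k$ and $|u^\top Q_nu'|\le\beta M/k$. By (8), the exponent is at most
$$\theta^2(1+\beta)M^2/k+\theta^2\beta M|u^\top u'|\le\Xi+\Xi\sqrt k\,|u^\top u'|.$$
This bound does not depend on the answers, and $\mathbb E_0\mathcal L_n(\mu_u+\mu_{u'})=1$. For independent uniform $u,u'$, the even moments of $\sqrt k\,u^\top u'$ are at most those of a standard Gaussian. Using $e^{|x|}\le2\cosh x-1+|x|$, we get
$$\mathbb E_0\widetilde{\mathcal L}^2\le e^\Xi\big(2e^{\Xi^2/2}-1+\Xi\big)=1+O(\Xi).$$
Finally,
$$P_1(\mathcal B)-P_0(\mathcal B)\le e_1+\mathbb E_0|\widetilde{\mathcal L}-1|\le e_1+\big(\mathbb E_0\widetilde{\mathcal L}^2-1+2e_1\big)^{1/2}=O(\sqrt\Xi).\qquad∎$$

From now on, $c_1$ is a sufficiently large absolute constant.

**Lemma A.5.** *Let $k\ge(c_1C)^{20}$ and $1\le\theta\le k^{1/10}$. Fix a set $J$ of at most $C$ indices and $1\le m\le|J|$. Under the null, $A_i=3I+W_i$. Under the alternative, a uniform $m$-subset $S\subseteq J$ also receives independent spikes $\theta u_iu_i^\top$. Suppose a test makes at most $k^{1/10}$ queries and has advantage $1/10$, meaning that its acceptance probability is larger under the alternative by at least $1/10$. Then, under the null,*
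$$\mathbb E_0\,\#\Big\{i:b_i>\frac{\log k}{40\theta^2}\Big\}\ge\frac{|J|}{20m}.$$

*Proof.* Put $\beta=\log k/(40\theta^2)$ and $M=k^{1/4}$, so that $\Xi=O(k^{-1/10})$. Fix $S$. Modify the test to accept immediately, before asking any query that would raise $b_i$ above $\beta$ for some $i\in S$.

Add the spikes one at a time, treating the earlier ones as known matrices. By Lem. A.4, the acceptance probability of the modified test rises by at most $O(mk^{-1/20})\le1/20$ in total. For the original test this gives
$$P_S(\text{accept})\le P_0(\text{accept})+P_0(\exists i\in S:b_i>\beta)+1/20.$$
Average over $S$. By a union bound, the middle term averages to at most $(m/|J|)\,\mathbb E_0\#\{i:b_i>\beta\}$. ∎

**Lemma A.6.** *Let $r\in[0,2]$ and $\beta_*>0$. Suppose nonnegative random variables $b_i$ satisfy*
$$\mathbb E\,\#\{i:b_i>\beta_*(m/C)^r\}\ge C/(20m)\quad\text{for every }m\in[C].$$
*Then $\mathbb E\sum_ib_i\ge\beta_*\zeta(r)/80$.*

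*Proof.* For $n\in[C]$, take $m=\lfloor C/n\rfloor\ge C/(2n)$. The hypothesis gives $\mathbb E\#\{i:b_i>t\}\ge n/20$ whenever $t\le t_n\triangleq\beta_*n^{-r}/4$. As $t_n$ is nonincreasing, $\mathbb E\#\{i:b_i>t\}\ge\#\{n:t_n\ge t\}/20$. Integrate over $t>0$. ∎

### A.4. Proof of Thm. 4.1 and Thm. 4.2

We measure stationarity of $F=\log\Phi_p$ by
$$\operatorname{gap}(w)\triangleq F(w)-\bar F(w),\qquad \bar F(w)\triangleq\min_{w'\in\mathcal W}\big\{F(w')+24G^2\|w'-w\|^2\big\}.$$

**Theorem A.7 (Restatement of Thm. 4.1 and Thm. 4.2).** *Let $p\in[1,\infty]$, $\delta\in(0,1/2]$ and $\alpha\ge1$.*

*(a) One can evaluate $\Phi_p$ within $(1+\delta)/(1-\delta)^2$ using $O(\delta^{-6}\zeta(2/p)\log k)$ passes on quadratic landscapes, or $O(\delta^{-4}\zeta(1/p))$ shared perturbations on general landscapes.*

*(b) Let the landscape be $G$-regular and $\Lambda\ge\max(1,GD)$. Alg. 1 with $\eta=\delta/6$, $\kappa=\delta/(6G^2)$ and $N=\lceil\Lambda/\delta^2\rceil$ returns $w$ with $\mathbb E\operatorname{gap}(w)\le\delta$. In the two cases it uses $O(\Lambda\delta^{-4}\zeta(2/p)\log k)$ passes or $O(\Lambda\delta^{-3}\zeta(1/p))$ shared perturbations. If the landscape is convex, then*
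$$\mathbb E\big(1-\min\Phi_p/\Phi_p(w)\big)^2\le96\Lambda^2\delta.$$
*In particular, for $\alpha>1$, taking $\delta=(1-1/\alpha)^2/(288\Lambda^2)$ minimizes within $\alpha$.*

*(c) Let $k\ge(c_1\alpha C)^{20}$. Suppose an algorithm evaluates $\Phi_p$ within $\alpha$ on all quadratic landscapes, or minimizes it within $\alpha$ on all convex, $4\alpha$-regular quadratic landscapes with $D\le1$. If it makes at most $k^{1/10}$ passes, then in the worst case $\Omega(\alpha^{-2}\zeta(2/p)\log k)$ of them are backpropagations.*

*(d) For $k>C$, either task in (c) requires $\Omega(\alpha^{-1}\zeta(1/p))$ queries in the shared-perturbation model.*

In (c) we have $k^{1/10}\ge C\log k$. The lower bound on the total number of passes therefore holds without any restriction on the algorithm.

*Proof of (a).* Run a probe with $\eta=\delta^2/20$ and put $Y=(\log2)^{1/p}\hat z$. Lem. A.1, Lem. A.3 and Markov's inequality give
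$$\Pr\big(Y>(1+\delta)\Phi_p\big)\le1-2^{-1/(1+\delta)}\le\tfrac12-\tfrac\delta5,$$
$$\Pr\big(Y<(1-\delta)^2\Phi_p\big)\le\eta/\delta+2^{-1/(1-\delta)}\le\tfrac12-\tfrac\delta5.$$
Take the median of $O(\delta^{-2})$ independent copies and divide by $1+\delta$. Hoeffding's inequality gives the required success probability.

*Proof of (b).* Let $w'$ attain $\bar F(w_t)$. Use $w'$ as a candidate for $\bar F(w_{t+1})$. Since projection is nonexpansive and $\|g\|\le2G$, inequality (5) gives
$$\begin{aligned}\mathbb E[\bar F(w_{t+1})\mid w_t]&\le\bar F(w_t)+48G^2\kappa\big(\langle\mathbb Eg,w'-w_t\rangle+2\kappa G^2\big)\\&\le\bar F(w_t)+8\delta\big(-\operatorname{gap}(w_t)+2\delta/3\big).\end{aligned}$$
As $F$ is $G$-Lipschitz, $\bar F(w_0)-\min\bar F\le\Lambda$. Telescoping bounds the average expected gap by $\Lambda/(8\delta N)+2\delta/3\le\delta$.

In the convex case $\Phi_p$ is convex. Let $w_*$ minimize it, and put $x=1-\Phi_p(w_*)/\Phi_p(w)$. For $t\in[0,1]$ we have $F(w+t(w_*-w))\le F(w)-tx$. Taking $t=x/(48\Lambda^2)$ shows $\operatorname{gap}(w)\ge x^2/(96\Lambda^2)$. The last claim follows from Markov's inequality.

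*Proof of (c).* Suppose the algorithm uses at most $q$ backpropagations. We enforce its query limits on every input, valid or not. For $m\in[C]$, put
$$\theta_m=25\alpha(C/m)^{1/p}.$$
We construct one test with advantage $1/10$ against the alternative $(m,\theta_m)$ of Lem. A.5, simultaneously for all $m$, with $|J|=C$. We use at most $2C$ background matrices $3I+W_i$. With probability at least $0.99$, all are nonzero and lie between $0$ and $6I$. The bounds on $\Phi_p$ below hold on this event.

*Evaluation.* Set $H_i=A_i$. Under the null, $\Phi_p\le6C^{1/p}$. Under every alternative, $\Phi_p\ge\theta_mm^{1/p}=25\alpha C^{1/p}$. Accept if the estimate exceeds $6C^{1/p}$. The advantage is at least $1/3-0.02$.

*Minimization.* Use two groups of matrices $A_i^+$ and $A_i^-$, and set
$$H_i(w)=wA_i^++(1-w)A_i^-,\qquad w\in\Big[\frac1{4\alpha},1-\frac1{4\alpha}\Big].$$
This landscape is affine in $w$ and satisfies $|\partial_w\ell_i|\le4\alpha\ell_i$, so it is convex and $4\alpha$-regular. Each pass is simulated by one query of the same kind, because $\partial_w\ell_i$ is a difference of forward values.

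If the spikes lie in the $+$ group, then
$$\Phi_p(w)\ge25\alpha wC^{1/p},\qquad \Phi_p\big(1/(4\alpha)\big)\le(25/4+6)C^{1/p}.$$
A successful output thus has $w\le0.49$. Symmetrically, spikes in the $-$ group force $w\ge0.51$. Under the null, one of the events $w<1/2$ and $w>1/2$ has probability at most $1/2$. Accept on that event, and let $J$ be the corresponding group. The advantage is at least $2/3-0.01-1/2>1/10$.

In either case, Lem. A.5 verifies the hypothesis of Lem. A.6 with $r=2/p$ and $\beta_*=\log k/(25000\alpha^2)$. By (7), $q\ge\beta_*\zeta(2/p)/80$.

*Proof of (d).* Take orthonormal vectors $e_0,\dots,e_C$. Use the same two reductions, now with background $e_0e_0^\top$ and spikes $\theta_me_ie_i^\top$. Normalize each nonzero weight vector to have sum one, and let the solver return $e_0$ whenever it is a maximizer. This happens whenever $a_i\le1/\theta_m$ for all $i\in S$. Values and gradients at $e_0$ do not depend on $S$.

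Let $b_i$ now be the total weight given to class $i$ in the null run. Then $\sum_ib_i$ is at most the number of queries. With the same seed, the null and alternative runs coincide unless $b_i>1/\theta_m$ for some $i\in S$. Hence
$$1/10\le(m/C)\,\mathbb E_0\#\{i:b_i>1/\theta_m\}.$$
Apply Lem. A.6 with $r=1/p$ and $\beta_*=1/(25\alpha)$. ∎

**Class sampling.** A class that never receives a nonzero weight has zero leverage. Taking $m=1$ in the evaluation argument for (c) shows that at least $C/20$ classes must receive nonzero weight in expectation. Under the conditions of (c), this proves the claim in Sec. 3.2.

### A.5. Proof of Thm. 4.3

**Theorem A.8 (Restatement of Thm. 4.3).** *Consider quadratic landscapes.*

*(a) For every symmetric norm $\Psi$, one can evaluate $\Psi(s)$ within $2$ using $O(K(\Psi)\log^6(2C)\log k)$ passes. If $k\ge(2c_1C)^{20}$, then $\Omega(K(\Psi)\log k)$ passes are necessary.*

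*(b) If $2\le\alpha\le\sqrt C$ and $k\ge(c_1\alpha C)^{20}$, evaluating $\Phi_\infty$ within $\alpha$ takes $\Theta(C\alpha^{-2}\log k)$ passes.*

*Proof of (a): lower bound.* Let $m\le n$ attain $K=K(\Psi)\le C$. We may assume that at most $k^{1/10}$ passes are made. Use the instance of Lem. A.5 on $n$ classes, set the other classes to zero, and take $\theta=50\varphi(n)/\varphi(m)\le50C$. With probability at least $0.99$, the null has $\Psi(s)\le6\varphi(n)$ and the alternative has $\Psi(s)\ge50\varphi(n)$. An evaluator distinguishes them. By Lem. A.5 and (7), its number of backpropagations is at least
$$\frac n{20m}\cdot\frac{\log k}{40\theta^2}=\Omega(K\log k).$$

*Proof of (a): upper bound.* For the analysis, order the classes so that $s_1\ge\dots\ge s_C$, and assume $s\ne0$. Put $d=1+\lfloor\log_2C\rfloor$ and $L=c_2d$ for a large integer constant $c_2$.

Call $j$ *important* if $s_j\varphi(j)\ge\Psi(s)/(10d)$, and let $y$ be the restriction of $s$ to the important indices. In each of the $d$ blocks $[2^a,2^{a+1})$, the unimportant entries have norm at most $\Psi(s)/(10d)$. Hence $\Psi(y)\ge0.9\Psi(s)$. For important $j$, the bound $s_n\le\Psi(s)/\varphi(n)$ gives
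$$\sum_{n>j}\frac{s_n^2}{s_j^2}\le100d^2K\sum_{n>j}\frac jn\le100d^3Kj.\tag{10}$$

For each $r=0,\dots,d$, form $S_r$ by keeping every class independently with probability $2^{-r}$. Let $r(j)=0$ if $j<4L$, and otherwise choose $r(j)$ so that $2L\le j2^{-r(j)}<4L$. By Chernoff bounds and (10), with probability at least $0.9$ both of the following hold:

1. For all $r$ and $m$, $\big||S_r\cap[m]|-m2^{-r}\big|\le\max(m2^{-r},L)/20$.
2. For all important $j$, $\sum_{n\in S_{r(j)},\,n>j}s_n^2\le800d^3KL\,s_j^2$.

Hash each $S_r$ into $B=\lceil c_3d^3KL\rceil$ buckets, for a large constant $c_3$. Run the random-phase iteration in each bucket with unit weights and $T=\lceil c_3\log(ek)\rceil$. Repeat the hashing and iteration $L$ times. Let $\hat s_{r,i}\le s_i$ be the largest value recorded for $i\in S_r$. The total cost is $O(dLBT)=O(Kd^6\log k)$.

Fix an important $j$ and $i\in S_{r(j)}\cap[j]$. In one repetition, $i$ collides with another member of this set with probability at most $5L/B$. The remaining classes contribute at most $800s_i^2/c_3$ to $\mathbb E\nu^2$. For large $c_3$, Lem. A.2 and Markov's inequality show that the recorded value is at least $0.9s_i$ with probability at least $1/2$. After $L$ repetitions, $\hat s_{r(j),i}\ge0.9s_i$ for all such pairs with probability at least $0.9$.

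For $t>0$, put $n_r(t)=\#\{i\in S_r:\hat s_{r,i}\ge t\}$. Let $\hat n(t)$ be the maximum of $n_0(t)$ and the numbers $\lceil2^rn_r(t)/1.1\rceil$ over those $r$ with $n_r(t)\ge L$. Define $x_m=\sup\{t>0:\hat n(t)\ge m\}$, with $\sup\emptyset=0$, and output $\Psi(x)$.

Property 1 gives $\hat n(t)\le\#\{i:s_i\ge t\}$, so $\Psi(x)\le\Psi(s)$. It also gives $\hat n(0.9s_j)\ge0.8j$ for every important $j$. Therefore
$$\#\{i:y_i\ge t\}\le1.25\,\#\{i:x_i\ge0.9t\}\quad\text{for all }t>0.$$
The sum of the $m$ largest entries of $y$ is $\int_0^\infty\min(m,\#\{i:y_i\ge t\})\,dt$. It is thus at most $1.25/0.9$ times the corresponding sum for $x$. By Ky Fan's dominance principle, domination of all these sums implies domination in every symmetric norm. So $\Psi(x)\ge0.72\Psi(y)\ge\Psi(s)/2$.

*Proof of (b).* Thm. A.7 gives the lower bound, and also the upper bound for $\alpha<44$. For $\alpha\ge44$, split the classes into $O(C/\alpha^2)$ groups of size at most $m=\lfloor(\alpha/44)^2\rfloor$. In each group, compute the unnormalized iterate $x_T$ of Lem. A.2, with $Z_i=H_i$ and $T=\lceil5\log(ek)\rceil$.

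Since $\mathbb E\|x_T\|^2\le(m\Phi_\infty^2)^T$, every group has $\|x_T\|^{1/T}\le e\sqrt m\,\Phi_\infty$, except with total probability $Ce^{-2T}$.

Now consider the group of the sharpest class. For a uniform phase $\omega$ and $a\ne0$, rotating $b$ to the real axis gives
$$\mathbb E|\omega a+b|^{-1/2}\le|a|^{-1/2}\cdot\frac2\pi\int_0^{\pi/2}(\sin\phi)^{-1/2}d\phi\le2|a|^{-1/2}.$$
The density of $|u^\top v_0|^2$ is at most $k$, so $\mathbb E|u^\top v_0|^{-1/2}\le\frac43k^{1/4}$. By (3),
$$\mathbb E|u^\top x_T|^{-1/2}\le\tfrac43k^{1/4}2^T\Phi_\infty^{-T/2}.$$
Hence this group has $\|x_T\|^{1/T}\ge\Phi_\infty/16$, except with probability $\frac43k^{1/4}2^{-T}$. The two failure probabilities sum to less than $1/3$. Output the largest $\|x_T\|^{1/T}$ divided by $e\sqrt m$. Since $16e\sqrt m\le\alpha$, this evaluates $\Phi_\infty$ within $\alpha$. ∎
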